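# Error Amplification in Distributed Variational Inferencing: The Worst, a Random and the Best Numbering of the Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies error propagation in VIDE, the algorithm of Mukherjee and Kargupta for Boltzmann machine inferencing in a sensor network. The local phase of VIDE is one sequential mean-field sweep through $H$ hidden variables, which are numbered arbitrarily. The paper determines how much the numbering matters when the coupling matrix has spectral norm at most $K$. For $K<8$, every numbering amplifies errors by a bounded factor. For $K>8$, put $\rho=\cot(2\pi/K)$. The worst numbering can amplify errors by $\rho^{H+o(H)}$. A uniformly random numbering can amplify them by $\exp\exp\big((1+o(1))\sqrt{\log\rho\,\log H}\big)$. Every model, however, has a numbering with amplification $\exp(O(K^2))$, independent of $H$. All three estimates are shown to be tight.

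## 1 Introduction

A sensor node that obtains its evidence by distributed averaging knows that evidence only approximately. The precision it needs depends on how strongly its local computation amplifies errors.

In the VIDE algorithm [1], this computation evaluates the hidden variables of a Boltzmann machine one after another. The error bound in [1] is a sum over increasing sequences of indices. Both the output and the bound therefore depend on how the hidden variables are numbered, although the model does not. This paper asks how much can be gained or lost by renumbering them.

For couplings of spectral norm at most $K>8$, and with $\rho=\cot(2\pi/K)$, the answer is as follows.

| Numbering | Amplification for the worst model |
|---|---|
| Worst | $\rho^H$, up to a factor $O(H)$ |
| Uniformly random | $\exp\exp\big((1+o(1))\sqrt{\log\rho\,\log H}\big)$ |
| Best | $\exp(\Theta(K^2))$ for large $K$, independent of $H$ |

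The middle row may be the least expected. Shuffling breaks up long chains of strong couplings, yet the amplification that remains can exceed every quasi-polynomial in $H$.

Section 2 defines the problem, and Section 3 discusses earlier work. Section 4 collects the tools. Section 5 gives a rule for numbering the variables. Section 6 proves the three estimates, Section 7 applies them to VIDE, and Section 8 lists what remains open.

## 2 Motivation and Problem Definition

Suppose that $V$ sensors each observe one visible variable of a Boltzmann machine. The posterior probability of a hidden configuration $h\in\{0,1\}^H$ is proportional to $\exp(\frac12h^T\Theta h+f^Th)$. The *coupling matrix* $\Theta=(\theta_{ij})$ is real and symmetric, has zero diagonal, and is known to every node. The *field* $f$, whose entries are written $\theta^c_{i0}$ in [1], is an affine function of the readings. In VIDE, each node estimates $f$ by pairwise averaging and then solves

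$$\mu_i=\sigma\Big(\sum_{j>i}\theta_{ij}\mu_j+f_i\Big),\qquad \sigma(z)=\frac1{1+e^{-z}}.\tag{1}$$

These differ from the usual mean-field equations [2], in which the sum runs over all $j\ne i$. They describe one sweep of the usual coordinate ascent, started at zero. Starting from another fixed vector only shifts $f$ by a constant. The results below thus apply to a sweep of the standard mean-field algorithm as well.

We represent a *numbering* by the order of evaluation, writing $j\prec i$ if $j$ is evaluated before $i$. Let $U$ be the *triangular part* of $\Theta$, with $U_{ij}=\theta_{ij}$ if $j\prec i$ and $U_{ij}=0$ otherwise. Then (1) reads $\mu=\sigma(U\mu+f)$ and has a unique solution $\mu(f)$. Its *amplification* is

$$\Lambda(\Theta,\prec)=\sup_{f\ne f'}\frac{\|\mu(f')-\mu(f)\|}{\|f'-f\|}.$$

The supremum is taken after the numbering is chosen, since a numbering is installed once while the field changes with every observation.

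**Numbering Problem.** Let $\mathcal M(H,K)$ be the set of $H\times H$ coupling matrices with $\|\Theta\|\le K$. Determine how large $\Lambda(\Theta,\prec)$ can be on $\mathcal M(H,K)$ when $\prec$ is chosen by an adversary, uniformly at random, or by the designer.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and logarithms are natural. We write $\Theta_Q$ for the principal submatrix on a set $Q$. For $K>8$ we put $\rho=\rho(K)=\cot(2\pi/K)$, which exceeds $1$.

## 3 Related Work

Theorems 6.2–6.4 of [1] bound the first-order error through the entries of $(I-|U|)^{-1}$, where absolute values are taken entrywise. This discards all cancellation. For a symmetric conference matrix scaled to norm $K$, the bound is $e^{(K+o(1))\sqrt H}$ under every numbering. Recent contraction results for coordinate ascent in Ising models [4] also use absolute values, and require weak coupling. The stability of sequential and parallel updates in sparse regression is compared in [5].

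Diagonal Lyapunov functions are a classical tool for sigmoid networks [6], and they yield Lipschitz bounds [7]. Lemma 4.2 below is an instance of that method.

The closest work on reordering is that of Oswald and Zhou [8]. The norm of a triangular part can be of order $\|\Theta\|\log H$. Following a suggestion of Kashin, they show that some order reduces it to $O(\|\Theta\|)$. Their proof uses the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [9].

Amplification, however, is governed by an inverse. The Neumann series bounds it by $1/(4-\|U\|)$ only when $\|U\|<4$, which forces $\|\Theta\|<8$. Combining [8] with the optimal paving theorem of [10] would give an order with amplification $\exp(O(K^2\log K))$. We obtain the correct order $K^2$ by replacing the blocks of a paving with an exponential kernel.

Three further ideas are borrowed. The argument for nonnegative couplings adapts the paving of nonnegative matrices in [11]. The moments in Theorem 6.4 are those of the triangular operator of Dykema and Haagerup [12]. The observation that a random order has few long monotone paths is used for bounded-degree graphs by Nguyen and Onak [13].

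Random paving of matrices with uniformly small entries is due to Bourgain and Tzafriri [14], and Section 6.4 uses the decoupling and two-step sampling of Tropp's proof [15]. The doubly exponential law arises when sparse large entries and dense small entries occur together.

To our knowledge, the following contributions are new:

- The exact growth rate $\cot(2\pi/K)$ for the worst numbering (Theorem 6.2).
- The order $\exp(\Theta(K^2))$ for the best numbering, and the exact exponent $K/4$ for nonnegative couplings (Theorems 6.3–6.5).
- The doubly exponential law for a random numbering, with its exact constant (Theorems 6.6 and 6.7).

## 4 Background

This section turns the problem into one about matrices and states the outside results that will be used.

### 4.1 The Error Equation

**Lemma 4.1** *The amplification is the largest ratio $\|x\|/\|b\|$ over all solutions of*

$$x=D(Ux+b),\qquad b\neq0,\tag{2}$$

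*where $D$ is diagonal with entries in $[0,\frac14]$.*

**Proof** Put $x=\mu(f')-\mu(f)$ and $b=f'-f$. Since $0<\sigma'\le\frac14$, the mean value theorem gives (2) for some such $D$. Conversely, $f\mapsto\mu(f)$ maps onto $(0,1)^H$. Its Jacobian is $(I-DU)^{-1}D$ with $D_{ii}=\mu_i(1-\mu_i)$. So every $D$ with entries in $(0,\frac14]$ occurs, and the remaining $D$ are limits of these. $\square$

### 4.2 Levels

Given *levels* $t_1,\dots,t_H\in\mathbb R$, let $\Theta[t]$ be the matrix with entries $\theta_{ij}e^{-|t_i-t_j|}$.

**Lemma 4.2** *Let $t\in[0,L]^H$ satisfy $t_j\le t_i$ whenever $j\prec i$. If the largest eigenvalue $\lambda$ of $\Theta[t]$ is less than $8$, then*

$$\Lambda(\Theta,\prec)\le\frac{2e^L}{8-\lambda}.$$

**Proof** Equation (2) implies $4x_i^2\le x_i(Ux+b)_i$. Multiply by $e^{-2t_i}$, sum over $i$, and put $y_i=e^{-t_i}x_i$. This gives

$$4\|y\|^2\le\tfrac12y^T\Theta[t]y+\|y\|\|b\|.$$

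Hence $\|y\|\le2\|b\|/(8-\lambda)$, and $\|x\|\le e^L\|y\|$. $\square$

**Illustrative Example: Weak Coupling.** If $K<8$, we may take all levels equal to zero. Every numbering then has $\Lambda\le2/(8-K)$. From now on we assume $K>8$.

### 4.3 Quoted Results

**(F1)** [9, Theorem 1.4] Let $v_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathbb Ev_iv_i^T\preceq\alpha I$ and $\mathbb E\|v_i\|^2\le\beta$. Then some outcome has $\|\sum_iv_iv_i^T\|\le(\sqrt\alpha+\sqrt\beta)^2$. The statement in [9] assumes that the sum equals $I$. Scaling and adding short deterministic vectors gives this form.

**(F2)** [16] A real harmonic function $g$ on the unit disc with $g(0)=0$ and $|g|\le1$ satisfies $|g(z)|\le\frac4\pi\arctan|z|$.

**(F3)** [17, Theorem A.1] Let $X_k$ be finitely many independent positive semidefinite random $H\times H$ matrices, where $H\ge3$. For $1\le p\le2\log H$ and an absolute constant $C$,

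$$\Big(\mathbb E\Big\|\sum_kX_k\Big\|^p\Big)^{1/p}\le2\Big\|\sum_k\mathbb EX_k\Big\|+C\log H\,\Big(\mathbb E\max_k\|X_k\|^p\Big)^{1/p}.$$

**(F4)** [8, Theorem 3] Every symmetric matrix has an order in which its triangular part has norm at most an absolute constant times the norm of the matrix.

We also use Gaussian concentration and the standard norm estimates for Gaussian matrices [18].

## 5 Numbering by Levels

Lemma 4.2 suggests choosing the levels first and reading the numbering off them.

**Algorithm 1** Numbering by levels

*Input:* $\Theta\in\mathcal M(H,K)$. *Output:* a numbering $\prec$.

1. Set $L=(K+4)^2/4$.
2. Find $t\in[0,L]^H$ minimizing the largest eigenvalue of $\Theta[t]$.
3. Order the variables by increasing level, breaking ties arbitrarily.

The procedure does not use the readings, so it can be run once before deployment. We make no claim about the running time of step 2.

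## 6 Analysis

This section treats the worst numbering, the best numbering and a random numbering in turn.

### 6.1 The Worst Numbering

**Lemma 6.1** *If $k_1,\dots,k_H$ are distinct integers and $0<z<1$, then the matrix $(\theta_{ij}z^{|k_i-k_j|})$ has norm at most $\frac4\pi\|\Theta\|\arctan z$.*

**Proof** For a real unit vector $y$, let

$$g(w)=2\,\mathrm{Re}\sum_{k_i>k_j}\theta_{ij}y_iy_jw^{k_i-k_j}.$$

This function is harmonic and vanishes at $0$. For $|w|=1$, it equals the Hermitian form of $\Theta$ at the unit vector $(y_iw^{k_i})$. Hence $|g|\le\|\Theta\|$ on the disc. Now apply (F2) at $w=z$. $\square$

**Theorem 6.2** *There are constants $c_K,C_K>0$ such that, for all large $H$,*

$$c_K\,\rho^H\le\max_{\Theta\in\mathcal M(H,K)}\ \max_{\prec}\ \Lambda(\Theta,\prec)\le C_K\,H\rho^H.$$

**Proof** For the upper bound, let $k_i$ be the number of predecessors of $i$. Put $z=e^{-1/H}/\rho$ and $t_i=k_i\log(1/z)$. By the definition of $\rho$,

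$$\frac{4K}{\pi}\arctan\frac1\rho=8.\tag{3}$$

Lemma 6.1 therefore gives $8-\lambda\ge c/H$, with $c>0$ depending on $K$. Lemma 4.2 applies with $e^L\le e\rho^H$.

For the lower bound, expand

$$\varphi(z)=\frac{2K}\pi\arctan z=\sum_{n\ge0}\varphi_nz^n,\qquad\varphi_0=0.$$

Call the matrix $(\varphi_{|i-j|})_{1\le i,j\le\ell}$ the *chain* of length $\ell$ and strength $K$. It is a Toeplitz matrix with symbol $2\,\mathrm{Re}\,\varphi$. Since $|\mathrm{Re}\arctan z|<\pi/4$ on the disc, its norm is at most $K$.

Take the *natural order* $1\prec2\prec\dots\prec\ell$ and $D=\frac14I$. The solution of (2) is then

$$x_i=\sum_{j\le i}g_{i-j}b_j,\qquad\text{where}\quad\sum_{n\ge0}g_nz^n=\frac1{4-\varphi(z)}.\tag{4}$$

The only pole of this function in the open disc is the simple pole $z=\tan(2\pi/K)=1/\rho$. Hence

$$g_n=(1+o(1))\,\rho^{n+1}/\varphi'(1/\rho).\tag{5}$$

The chain of length $H$ has $\Lambda\ge g_{H-1}$, which proves the theorem. $\square$

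### 6.2 The Best Numbering

**Theorem 6.3** *For every $\Theta\in\mathcal M(H,K)$, Algorithm 1 gives a numbering with*

$$\Lambda(\Theta,\prec)\le\frac{K+4}8\,e^{(K+4)^2/4}.$$

**Proof** By Lemma 4.2, it suffices to find levels in $[0,L]$ with $\lambda\le8-16/(K+4)$.

Write $\Theta+KI$ as the Gram matrix of vectors $a_1,\dots,a_H$. Then $\|a_i\|^2=K$ and $\sum_ia_ia_i^T\preceq2KI$.

Fix an integer $m$ and put $z=e^{-L/m}$. The matrix $(z^{|s-s'|})_{1\le s,s'\le m}$ is positive semidefinite, because its Toeplitz symbol is the Poisson kernel. Its row sums are at most $(1+z)/(1-z)$. It is therefore the Gram matrix of unit vectors $q_1,\dots,q_m$ satisfying

$$\frac1m\sum_sq_sq_s^T\preceq\nu I,\qquad\nu=\frac{1+z}{m(1-z)}.$$

Choose $s_1,\dots,s_H$ independently and uniformly from $\{1,\dots,m\}$. Put $t_i=Ls_i/m$ and $v_i=a_i\otimes q_{s_i}$. The Gram matrix of the $v_i$ is $\Theta[t]+KI$. Also $\|v_i\|^2=K$ and $\sum_i\mathbb Ev_iv_i^T\preceq2K\nu I$. By (F1), some outcome has

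$$\lambda\le(\sqrt{2K\nu}+\sqrt K)^2-K=K(2\sqrt{2\nu}+2\nu).$$

As $m\to\infty$, we have $\nu\to2/L=8/(K+4)^2$. The right side thus tends to

$$\frac{8K}{K+4}+\frac{16K}{(K+4)^2}<8-\frac{16}{K+4}.$$

A large enough $m$, depending only on $K$, gives the required levels. $\square$

**Remark.** The same levels control repeated sweeps of the standard iteration $\mu^{(n)}=\sigma(U\mu^{(n)}+U^T\mu^{(n-1)}+f)$. Break ties within each of the $m$ levels by (F4), so that $\|U\|\le(m+C)K$. The errors satisfy $\|x^{(n)}\|\le\Lambda(\|b\|+\|U\|\|x^{(n-1)}\|)$. From a fixed start, $n$ sweeps therefore amplify errors by at most $C_K^n$, whatever the value of $H$.

The next theorem shows that the exponent must be quadratic in $K$.

**Theorem 6.4** *Put $s=(K-1)^2/64$ and $\Gamma=(e^s-1)/s$. For all large $H$, there is $\Theta\in\mathcal M(H,K)$ such that every numbering has*

$$\Lambda(\Theta,\prec)\ge\sqrt\Gamma/16=e^{K^2/128-O(K)}.$$

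**Proof** Let the couplings be independent centered Gaussians of variance $16s/H$. Then $\|\Theta\|\to8\sqrt s=K-1$ in probability.

Fix a numbering, and put $X=U/4$ and $G=\sum_{k<n}X^k$. An entry of $X^k$ is a sum over increasing paths with $k$ edges, and distinct paths give orthogonal random variables. Therefore

$$\mathbb E\|G\|_F^2=\sum_{k<n}\binom H{k+1}\Big(\frac sH\Big)^k,\qquad\mathbb E\|I-X^n\|_F^2=H+\binom H{n+1}\Big(\frac sH\Big)^n.$$

Since $\sum_{k\ge0}s^k/(k+1)!=\Gamma$, we can fix $n$ so that, for all large $H$, the first quantity is at least $\frac34\Gamma H$ and the second is at most $2H$.

Let $a=2/\sqrt\Gamma$, and let $N$ count the singular values of $I-X$ that are at most $a$. Split $G$ along the span of the corresponding right singular vectors and its orthogonal complement. As $(I-X)G=I-X^n$, we get

$$\|G\|_F^2\le N\|G\|^2+a^{-2}\|I-X^n\|_F^2.$$

Taking expectations gives $\mathbb E[N\|G\|^2]\ge\Gamma H/4$.

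The matrix $X$ is a conditional expectation of a full matrix of independent Gaussians of variance $s/H$. Each moment of $\|X\|$ is thus bounded uniformly in $H$, and so is $\mathbb E\|G\|^4$. The Cauchy–Schwarz inequality and $N^2\le HN$ now give $\mathbb EN\ge cH$, with $c>0$ depending only on $K$.

Let $\phi$ equal $1$ on $[0,a]$, vanish on $[2a,\infty)$, and be linear in between. Let $\Phi$ be the sum of $\phi$ over the singular values of $I-X$, so that $\mathbb E\Phi\ge cH$. The vector of singular values is $1$-Lipschitz in the Frobenius norm. Hence $\Phi$ is a $(\sqrt s/a)$-Lipschitz function of the underlying standard Gaussians. Gaussian concentration gives

$$\Pr(\Phi=0)\le e^{-c'H^2}.$$

There are only $H!$ numberings. With probability tending to one, each of them leaves $I-X$ with a singular value below $2a$. Taking $D=\frac14I$ in (2) yields $\Lambda\ge1/(8a)$. $\square$

The experiments in [1] use nonnegative couplings. For these the exponent is linear in $K$, and its constant can be found exactly.

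**Theorem 6.5** *The supremum of $\min_\prec\Lambda(\Theta,\prec)$ over all $H$ and all entrywise nonnegative $\Theta\in\mathcal M(H,K)$ is $e^{K/4+O(\log K)}$.*

**Proof** Perron vectors of the connected components give a positive vector $v$ with $\Theta v\le Kv$. Put $L=K/4-1$, and choose $t\in[0,L]^H$ minimizing $v^T\Theta[t]v$.

Consider Lebesgue measure on $[0,L]$ together with a unit atom at each endpoint, normalized to have mass one. For every $t'\in[0,L]$, the mean of $e^{-|\,\cdot\,-t'|}$ under this measure is $2/(L+2)$. Resampling $t_i$ from it cannot decrease the objective. Hence

$$(\Theta[t]v)_i\le\frac{2}{L+2}(\Theta v)_i\le\frac{8K}{K+4}v_i\qquad\text{for every }i.$$

So $\lambda\le8K/(K+4)$, and Lemma 4.2 gives $\Lambda\le\frac{K+4}{16}e^{K/4-1}$.

Conversely, let all couplings equal $\theta=K/(H-1)$, so that all numberings are equivalent. Take $D=\frac14I$ and $b=(1,\dots,1)$. The $k$-th variable has $x_k=\frac14(1+\theta/4)^{k-1}$. As $H\to\infty$, the ratio $\|x\|^2/\|b\|^2$ tends to $(e^{K/2}-1)/(8K)$. $\square$

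### 6.3 A Random Numbering: Lower Bound

We generate a random numbering by giving the variables independent uniform *times* in $[0,1]$. The construction below contains many short chains. By chance, a few of them appear in their natural order within a very short time. A dense layer of weak couplings then carries the error from each of these chains to the next.

**Theorem 6.6** *Fix $K>8$ and $\varepsilon>0$. There are matrices $\Theta\in\mathcal M(H,K)$ such that, with probability tending to one as $H\to\infty$,*

$$\Lambda(\Theta,\prec)\ge\exp\exp\big((1-\varepsilon)\sqrt{\log\rho\,\log H}\big).$$

**Proof** Fix $0<\eta<\min(1,K-8)$. Put

$$\rho_0=\rho(K-\eta),\qquad R=\sqrt{\log\rho_0\log H},\qquad\ell=\Big\lceil\frac R{\log\rho_0}\Big\rceil,\qquad r=\lfloor e^{(1-\eta)R}\rfloor,\qquad\delta=\frac1{2r}.$$

*The model.* Take $\lfloor H/(4\ell)\rfloor$ disjoint chains of length $\ell$ and strength $K-\eta$. The first and last variables of a chain are its *entry* and *exit*, and both are called *terminals*. Add $M$ variables called *relays*, where $M\in(H/4,H/2]$ is a power of two.

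Assign to each terminal $e$ a different row $\chi_e$ of an $M\times M$ Hadamard matrix. Couple $e$ to each relay $c$ with weight $\eta\chi_e(c)/\sqrt M$. All other couplings vanish. The terminal–relay couplings form a matrix of norm $\eta$, so $\|\Theta\|\le K$.

*Two likely events.* Divide $[0,1]$ into $2r$ intervals of length $\delta$. A given chain falls inside a given interval, in its natural order, with probability $\delta^\ell/\ell!=H^{-1+\eta+o(1)}$. There are $H^{1-o(1)}$ independent chains and $H^{o(1)}$ intervals. With probability tending to one, every interval therefore contains such a chain.

Any two rows $\chi_e,\chi_{e'}$ agree on exactly $M/2$ relays, and $\delta M=H^{1-o(1)}$. By the Chernoff bound, with probability tending to one, every interval contains between $\delta M/3$ and $\delta M$ of these relays, simultaneously for all pairs. We assume both events.

*The choice of $D$.* For $k\le r$, pick a chain $C_k$ lying in its natural order in interval $2k-1$. For $k<r$, let $S_k$ be the set of relays in interval $2k$ on which the rows of the exit of $C_k$ and the entry of $C_{k+1}$ agree. Let $D$ be $\frac14$ on all the $C_k$ and $S_k$, and zero elsewhere. Let $b$ be the unit vector at the entry of $C_1$, and let $x$ solve (2).

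Put $g=g_{\ell-1}$, computed for strength $K-\eta$, and $\kappa=\eta^2\delta/4$. By (5), $g\ge ce^R$ for a constant $c>0$. Hence $g\kappa\ge216$ for large $H$.

Let $\alpha_k$ and $\beta_k$ be the inputs that the entry and exit of $C_k$ receive from outside $C_k$. By (4), the value of $x$ at the entry is $\alpha_k/4$, and its value at the exit is

$$X_k=g\alpha_k+\beta_k/4.$$

Eliminating the relays, the outside input at a terminal $e'$ of $C_{k+1}$ is

$$\sum_{j\le k}\ \sum_{e}\Big(\frac{\eta^2}{4M}\sum_{c\in S_j}\chi_e(c)\chi_{e'}(c)\Big)x_e,\tag{6}$$

where $e$ runs over the terminals of $C_1,\dots,C_j$. Each coefficient in parentheses has absolute value at most $\kappa$. It is at least $\kappa/3$ when $j=k$, $e$ is the exit of $C_k$, and $e'$ is the entry of $C_{k+1}$.

*Growth.* Let $s_j$ be the sum of $|x_e|$ over the terminals of $C_1,\dots,C_j$, and put $Y_k=s_1+\dots+s_k-|X_k|$. We show by induction that $X_k>0$ and $Y_k\le X_k/6$.

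For $k=1$ we have $X_1=g$ and $Y_1=\frac14$. If the claim holds for $k$, then (6) gives

$$|\alpha_{k+1}|,\ |\beta_{k+1}|\le2\kappa X_k,\qquad\alpha_{k+1}\ge\kappa X_k/3-\kappa Y_k\ge\kappa X_k/6.$$

It follows that

$$X_{k+1}\ge\Big(\frac g6-\frac12\Big)\kappa X_k\ge18X_k,\qquad Y_{k+1}\le2(X_k+Y_k)+\frac{|\alpha_{k+1}|}4\le3X_k.$$

This completes the induction. Thus $\Lambda\ge X_r\ge18^r$, and the theorem follows on taking $\eta$ small. $\square$

### 6.4 A Random Numbering: Upper Bound

We now show that no model does substantially worse.

**Theorem 6.7** *Fix $K>8$ and $\varepsilon>0$. With probability tending to one as $H\to\infty$, uniformly over $\Theta\in\mathcal M(H,K)$,*

$$\Lambda(\Theta,\prec)\le\exp\exp\big((1+\varepsilon)\sqrt{\log\rho\,\log H}\big).$$

**Proof** Fix $0<\eta<1/10$. Constants may depend on $K$ and $\eta$, and $H$ is assumed large. Put

$$\rho_1=\rho+\eta,\qquad p=\sqrt{\frac{\log H}{\log\rho_1}},\qquad r=\big\lceil\rho_1^{\,p/(1-3\eta)}\big\rceil,\qquad\delta=\frac1r,\qquad\tau=\delta^{1/2-\eta}.$$

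Then

$$H^{1/p}=\rho_1^{\,p}\le\delta^{-1+3\eta}.\tag{7}$$

Moreover, any fixed positive power of $\delta$, multiplied by any fixed power of $\log H$, tends to zero.

Divide $[0,1]$ into $r$ equal intervals, and let $B$ be the set of variables falling in one of them. It contains each variable independently with probability $\delta$. Steps 1–4 show that $\Lambda(\Theta_B,\prec)\le H^{O(1)}$, except with probability $o(\delta)$. Step 5 combines the intervals.

*Step 1: counting connected sets.* Join $i$ and $j$ by an *edge* if $|\theta_{ij}|\ge\tau$. Call the edge *heavy* if $|\theta_{ij}|\ge\delta^\eta$. Rows of $\Theta$ have norm at most $K$. Each variable therefore meets at most $K^2\delta^{-1+2\eta}$ edges and at most $K^2\delta^{-2\eta}$ heavy edges.

The heavy edges inside a connected set $Q$ divide it into *heavy components*, which may be single variables. Let $n(Q)$ be $|Q|$ minus the number of heavy components, and put

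$$w_Q=\rho_1^{\,n(Q)/2},\qquad\pi_Q=(2\delta)^{|Q|}.$$

Give each heavy edge the weight $2\delta\rho_1^p$ and each other edge the weight $2\delta$. By (7), the total weight at any variable is at most $\omega=4K^2\delta^\eta$. The set $Q$ has a spanning tree with exactly $n(Q)$ heavy edges. The product of the weights of this tree is $\pi_Qw_Q^{2p}/(2\delta)$.

There are at most $4^k$ rooted plane trees with $k$ edges. The embeddings of any one of them with root $i$ have total weight at most $\omega^k$. Consequently

$$\sum_{Q\ni i,\ |Q|=k+1}\pi_Qw_Q^{2p}\le2\delta(4\omega)^k\le2\delta e^{-2k}.\tag{8}$$

Let $\mathcal Q$ be the family of connected sets of size at most $\log H$. Call the connected components of the graph induced on $B$ its *clusters*. By (8) and a union bound, all clusters belong to $\mathcal Q$, except with probability $O(\delta/H)$. Summing (8) over $k$ also gives

$$\sum_{Q\in\mathcal Q,\ Q\ni i}\pi_Qw_Q^{2p}\le4\delta\qquad\text{for every }i.\tag{9}$$

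*Step 2: amplification inside a cluster.* We claim that, for every $Q\in\mathcal Q$ and every order,

$$\Lambda(\Theta_Q,\prec)\le C_1w_Q^2.\tag{10}$$

For $i\in Q$, let $k_i$ count the variables $j\preceq i$ of $Q$ that do not come first in their heavy component. These integers lie in $[0,n(Q)]$ and are nondecreasing along $\prec$. Within each heavy component they are distinct.

Use the levels $t_i=k_i\log\rho_1$. Lemma 6.1 applies to each heavy component, and couplings between different heavy components are smaller than $\delta^\eta$ in absolute value. Hence

$$\|\Theta_Q[t]\|\le\frac{4K}\pi\arctan\frac1{\rho_1}+\delta^\eta\log H.$$

By (3), this is at most a constant smaller than $8$. Lemma 4.2 gives (10).

*Step 3: interaction between clusters.* Let $J$ be $\Theta_B$ with the diagonal blocks of the clusters set to zero. Let $W$ be the diagonal matrix equal to $w_Q$ on each cluster $Q$. We claim that, except with probability $o(\delta)$,

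$$\|WJW\|\le\delta^{\eta/4}.\tag{11}$$

We first replace the clusters by independent sets. For $Q\in\mathcal Q$, let $\zeta_Q$ indicate that $Q$ is a cluster. Deleting $Q$ from $B$ is an injective operation on the outcomes with $\zeta_Q=1$. It changes no other indicator, and it multiplies the probability of the outcome by $((1-\delta)/\delta)^{|Q|}$. Given all the other indicators, $\zeta_Q=1$ thus has probability at most $\pi_Q$. Revealing the indicators one at a time, we can couple them with independent Bernoulli variables $\xi_Q\ge\zeta_Q$ of means $\pi_Q$.

Let $A$ be $\Theta$ with its entries on edges set to zero. The absolute row sums of $\Theta-A$ are at most $K^2/\tau$. Hence $\|A\|\le K+K^2/\tau$, and $\delta\|A\|^2=o(1)$.

Let $F$ have one row for each pair $(Q,i)$ with $i\in Q\in\mathcal Q$, equal to $\xi_Qw_Qe_i^T$. Let $\mathcal J$ be $FAF^T$ with its blocks $(Q,Q)$ set to zero. No edge joins two clusters. So $WJW$ is a principal submatrix of $\mathcal J$ whenever all clusters belong to $\mathcal Q$.

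For a random matrix $Z$, write $N(Z)=(\mathbb E\|Z\|^{2p})^{1/p}$. Split $\mathcal Q$ into two classes by fair coins. Keep the entries of $\mathcal J$ whose row lies in the first class and whose column lies in the second. The average of the resulting matrix over the coins is $\mathcal J/4$. For a fixed split, that matrix is distributed as the corresponding part of $FAF'^T$, where $F'$ is an independent copy of $F$. By convexity,

$$N(\mathcal J)\le16\,N(FAF'^T).\tag{12}$$

Next, let $Y$ be any fixed matrix with rows $Y_1,\dots,Y_H$. We show that, with $\psi=C'\log^2H$,

$$N(FY)\le8\delta\|Y\|^2+\psi\Big(\delta\sum_i\|Y_i\|^{2p}\Big)^{1/p}.\tag{13}$$

Both sides depend only on $YY^T$, so we may assume that $Y$ is square. We have $\|FY\|^2=\|\sum_QX_Q\|$, where

$$X_Q=\xi_Qw_Q^2\sum_{i\in Q}Y_i^TY_i,\qquad\|X_Q\|^p\le\xi_Qw_Q^{2p}(\log H)^p\sum_{i\in Q}\|Y_i\|^{2p}.$$

By (9), $\sum_Q\mathbb EX_Q\preceq4\delta Y^TY$ and $\sum_Q\mathbb E\|X_Q\|^p\le4\delta(\log H)^p\sum_i\|Y_i\|^{2p}$. Now (F3) gives (13).

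We apply (13) three times. Taking $Y=A$ gives

$$N(F'A)=O(\psi H^{1/p}).$$

Taking $Y=Ae_i$, whose entries are smaller than $\tau$ in absolute value, and using $\delta K^2\le\tau^2$, gives

$$N(F'Ae_i)\le8\delta K^2+\psi(\delta K^2\tau^{2p-2})^{1/p}=O(\psi\tau^2).$$

Finally, condition on $F'$, take $Y=AF'^T$, and apply Minkowski's inequality in $F'$:

$$N(FAF'^T)\le8\delta N(F'A)+\psi\Big(\sum_iN(F'Ae_i)^p\Big)^{1/p}=O(\psi^2H^{1/p}\tau^2).$$

By (7) and (12), $N(\mathcal J)=O(\psi^2\delta^\eta)$. Since $p\to\infty$, Markov's inequality yields

$$\Pr\big(\|\mathcal J\|>\delta^{\eta/4}\big)\le\big(O(\psi^2\delta^{\eta/2})\big)^p=o(\delta).$$

This proves (11).

*Step 4: amplification inside an interval.* Assume (11), and assume that all clusters belong to $\mathcal Q$. In any order, taking the triangular part increases a norm by a factor of at most $\lceil\log_2H\rceil$. Indeed, repeated halving of the order writes the triangular part as a sum of that many matrices, each a direct sum of submatrices. The triangular part $J^\prec$ of $J$ therefore satisfies $\|WJ^\prec W\|\le1/(2C_1)$.

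Let $x$ solve (2) for $\Theta_B$. On each cluster, (10) gives

$$\|x_Q\|\le C_1w_Q^2\,\|(b+J^\prec x)_Q\|.$$

Divide by $w_Q$, sum the squares, and put $y=W^{-1}x$. We obtain

$$\|y\|\le C_1\|Wb+WJ^\prec Wy\|\le C_1\|Wb\|+\tfrac12\|y\|.$$

Hence $\Lambda(\Theta_B,\prec)\le2C_1\|W\|^2\le2C_1\rho_1^{\log H}=H^{O(1)}$.

*Step 5: combining the intervals.* With probability $1-o(1)$, the variable sets $B_1,\dots,B_r$ of all the intervals have amplification at most some $\Lambda_0=H^{O(1)}$. A solution of (2) for $\Theta$ then satisfies

$$\|x_{B_k}\|\le\Lambda_0\Big(\|b\|+K\sum_{j<k}\|x_{B_j}\|\Big).$$

The quantity in parentheses grows by a factor of at most $1+K\Lambda_0$ from one $k$ to the next. So $K\Lambda\le(1+K\Lambda_0)^r$, and

$$\log\Lambda\le O(r\log H)=\exp\Big(\frac{1+o(1)}{1-3\eta}\sqrt{\log\rho_1\log H}\Big).$$

Taking $\eta$ small proves the theorem. $\square$

## 7 Consequences for VIDE

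### 7.1 Communication

Call a period in which every link is updated a *window*. Let $P_i$ be the sum of the absolute pairwise differences between the nodes' initial values in the $i$-th averaging problem, and let $P=(P_1,\dots,P_H)$. Let $\gamma^*$ be the smallest distance of a step size from $\{0,1\}$.

By the result of [3] used in [1, Section 6.1], each window multiplies this sum by at most $1-8\gamma^*/V^2$. A node's error in $f_i$ is at most $V$ times the sum. After $n$ windows, every node therefore has output error at most

$$\Lambda V\|P\|\,(1-8\gamma^*/V^2)^n.$$

No linearization is involved. The numbering enters the sufficient number of windows through the additive term $(V^2/8\gamma^*)\log\Lambda$. Algorithm 1 reduces the worst-case value of $\log\Lambda$ from order $H$ to $O(K^2)$.

### 7.2 Errors of Constant Size

The lower bounds were proved through derivatives. The next theorem shows that they survive the saturation of the logistic function.

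**Theorem 7.1** *Let $0<\epsilon<1$ and $\vartheta=\epsilon/\operatorname{artanh}\epsilon$. Let $\Delta$ be the infimum of $\|f'-f\|$ over all pairs with $\|\mu(f')-\mu(f)\|\ge\epsilon$. Then*

$$\frac\epsilon{\Lambda(\Theta,\prec)}\le\Delta\le\frac\epsilon{\vartheta\,\Lambda(\vartheta\Theta,\prec)}.$$

**Proof** The first inequality is immediate. For the second, take a solution of $x=D(\vartheta Ux+b)$ with $D$ strictly positive, $\|x\|=\epsilon$, and $\|b\|$ arbitrarily close to $\epsilon/\Lambda(\vartheta\Theta,\prec)$.

Put $u=Ux+b/\vartheta$, so that $x=\vartheta Du$. Then $x_i$ and $u_i$ have the same sign, and

$$|u_i|\ge4|x_i|/\vartheta\ge4\operatorname{artanh}|x_i|.$$

As $z$ ranges over $\mathbb R$, the difference $\sigma(z+u_i)-\sigma(z)$ takes the value $\tanh(u_i/4)$ and every value strictly between it and $0$. Choose $z_i$ at which it equals $x_i$. Put $f=z-U\sigma(z)$ and $f'=f+b/\vartheta$. Then $\mu(f)=\sigma(z)$ and $\mu(f')=\sigma(z)+x$. $\square$

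For example, $\epsilon=\frac12$ gives $\vartheta>0.9$. When $0.9K>8$, the lower bounds of Section 6 thus hold for output errors of size $\frac12$, up to a constant factor and with $K$ replaced by $0.9K$.

### 7.3 Remarks

The lower bounds concern the precision needed to guarantee accuracy against every field error of a given size. They do not assert that a particular averaging schedule produces the worst error.

The bad fields in Theorem 6.6 depend on the numbering, and this is unavoidable. Suppose that $f$ and $f'=f+b$ are fixed first, and reveal a random order one variable at a time. Let $x$ hold the errors computed so far, padded with zeros. When $m$ variables remain, the next squared error has conditional mean at most

$$\frac{\|\Theta x+b\|^2}{16m}\le\frac{K^2\|x\|^2+\|b\|^2}{8m}.$$

The mean of $K^2\|x\|^2+\|b\|^2$ therefore grows by a factor of at most $1+K^2/(8m)$ at this step. At the end, $\mathbb E\|x\|^2\le K^{-2}(eH)^{K^2/8}\|b\|^2$. Each fixed pair of fields is amplified only polynomially on average, even for the models in which almost every numbering fails badly on some pair.

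## 8 Conclusion and Future Work

The numbering of the hidden variables decides whether a mean-field sweep is stable once the coupling norm exceeds $8$. This paper has found the growth of the amplification under the worst numbering and under a random one. It has also shown that a well-chosen numbering removes the dependence on the number of hidden variables altogether. These results concern sensitivity to the evidence, and not the accuracy of (1) as an approximation to the posterior.

Two questions remain. The coefficient of $K^2$ for the best numbering has been placed only between $1/128$ and $1/4$. Also, Theorem 6.3 supplies no efficient way to find the levels. Polynomial-time algorithms now solve Weaver's form of the Kadison–Singer problem up to a constant factor [19]. The proof above relies on the exact leading constant in (F1), so they do not apply to it directly.
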